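\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Domain Generalization at the Rate of a Distributional Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much does an invariant representation help on unseen domains? Muandet, Balduzzi and Sch\"olkopf bounded the squared generalization gap of a kernel predictor trained on $N$ domains by a distributional variance divided by $N$, plus a term of order $1/N$ that remains even when all domains are identical. We remove this term. Up to logarithmic factors, the whole cost of seeing only $N$ domains is $\V_*/N$, where $\V_*$ is the Hellinger variance of the domains after Gaussian noise is added to their features. The bound holds for all bounded Lipschitz losses, needs no densities or common support, and depends only polylogarithmically on the dimension. We also prove that the linear dependence on $\V_*$ is optimal, that a power of the logarithm of the dimension is necessary, and that no variance of bounded kernel mean embeddings can take the place of $\V_*$.
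\end{abstract}

\maketitle

\section{Introduction}

In domain generalization, a predictor is fitted on several domains and then used on a new one. The standard example is flow cytometry \cite{BLS11}. There are $N$ patients with $m$ labeled cells each, so $n=Nm$ cells in all, and the classifier must work for the next patient. Cells are plentiful and patients are few. If all patients had the same distribution, the squared gap between training and test error would be of order $1/n$. For unrelated patients it can be of order $1/N$. Invariant features are meant to move us from the second situation towards the first.

Muandet, Balduzzi and Sch\"olkopf \cite{MBS13} proposed Domain-Invariant Component Analysis (DICA) for this purpose. Their main result \cite[Theorem 5]{MBS13} concerns the uniform generalization gap $\Delta$ after a transform $\B$ of the kernel features. It states that, with probability at least $1-\delta$,
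\begin{equation}\label{eq:old}
\Delta^2\le c_1\frac{\widehat\V}{N}+\|\B\|_{HS}^2\left(c_2\frac{\log\frac1\delta+2\log N}{m}+\frac{c_3\log\frac1\delta+c_4}{N}\right).
\end{equation}
Here $\widehat\V$ is the empirical variance of the transformed mean embeddings. In their matrix notation, $\widehat\V=\mathrm{tr}(B^\top KQKB)$ and $\|\B\|_{HS}^2=\mathrm{tr}(B^\top KB)$. For a kernel bounded by one, $\widehat\V\le\|\B\|_{HS}^2$, so the last term dominates the first. Perfect invariance therefore improves \eqref{eq:old} by at most a constant factor.

\subsection{Overview}
We introduce a \emph{smoothed distributional variance} $\V_*\in[0,1]$ and prove that, for a transform onto $d$ dimensions,
\[
(\E\Delta)^2\le C\left(\frac{\min\{1,\ \V_*\log^4(ed_*/\V_*)\}}{N}+\frac1n+\frac{L^2}{m}\right),\qquad d_*\le (N+1)d .
\]
The constant $L$ measures how strongly predictions may depend on the marginal of the domain. For pooling predictors, $L=0$ and $d_*=d$. The high-probability version implies \eqref{eq:old} up to constants, and there is a version that depends only on the sample, see \S\ref{sec:bound}.

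The variance $\V_*$ is small whenever the domains are close in Hellinger distance, in Wasserstein distance, or in a suitable kernel distance, see \S\ref{sec:relations}. Some change of variance is unavoidable. In \S\ref{sec:lower} we show that the variance used by DICA can vanish while the squared gap is of order $1/N$. We also show that, for any bounded kernel, a mean-embedding variance $V$ guarantees at best $1/(N\log(1/V))$ in high dimension. Our upper bound nearly attains this rate.

\subsection{Related work}
Blanchard et al.\ \cite{BLS11,BDDLS21} introduced the sampling model and the predictors studied here. They obtained $\Delta^2\lesssim(\log N)/m+1/N$, and Deshmukh et al.\ \cite{D19} treated many classes. These bounds do not improve when domains are similar.

The closest later results are those of Gouk et al.\ \cite{G24} and Wang et al.\ \cite{W26}. Suppose all domains are within distance $\rho$ in an integral probability metric whose test functions include the loss class. Gouk et al.\ then bound the between-domain part of the gap by order $\min\{N^{-1/2},\rho\}$. Their lower bound, for the zero--one loss, involves instead the product $\rho N^{-1/2}$. Our upper bound has this product form. Wang et al.\ obtain a confidence term that shrinks with invariance, assuming square-integrable densities and positive curvature. Their leading term is a domain-level Rademacher complexity, which is the quantity we bound in Theorem~\ref{thm:rad}. Jose and Simeone \cite{JS21} use unsmoothed divergences between tasks in average-case bounds for meta-learning.

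Several ingredients come from elsewhere. Hellinger kernels on distributions appear in \cite{JKH04}, and Gaussian-smoothed divergences in \cite{CN20,SGK22}. Sums over diffusion scales are known to approximate transport distances \cite{LC16}, and kernel distances are compared with transport distances in \cite{VG21}. Our proof uses the observation process of stochastic localization \cite{E13,EM22}. Its key step writes risks as quadratic forms in a vector shared by all domains. This step is modeled on the quantum lower bound for two-query locally decodable codes \cite{KW04} and on phase estimation. It is completed by matrix concentration \cite{T12}.

\section{Generalization with Invariant Features}

A \textbf{domain} is a distribution $P$ on $\mathcal X\times\Y$. Domains $P_1,\dots,P_N$ are drawn independently from a distribution $\mathscr P$. From each we observe $m$ independent points $(x_{ij},y_{ij})$, with empirical distribution $\widehat P_i$. Hilbert spaces are separable and all maps are measurable. We write $C$ and $c$ for positive absolute constants, and $a\lesssim b$ for $a\le Cb$.

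Let $\phi:\mathcal X\to\mathcal H$ be the feature map of a kernel bounded by one, and let $\mu_P=\E_P\phi(X)$. Let $\Psi$ be the feature map of a kernel on marginals, with
\[
\|\Psi(P)\|\le1,\qquad \|\Psi(P)-\Psi(P')\|\le L\|\mu_P-\mu_{P'}\| .
\]
The transform $\B:\mathcal H\to\R^d$ is linear with operator norm one, so $1\le\|\B\|_{HS}^2\le d$. As in the proof of \eqref{eq:old}, it is treated as fixed. Gaussian kernels on $\mu_P$ or on $\B\mu_P$ are allowed. So is a constant $\Psi$, which we call the \textbf{pooling} case.

The loss $\ell:\R\times\Y\to[0,1]$ is $1$-Lipschitz in its first argument. These are the boundedness and Lipschitz assumptions of \cite{MBS13}, with the constants set to one by rescaling.

\subsection{Objective}
Predictors are linear in the feature $z(P,x)=\Psi(P)\otimes\B\phi(x)$, which has norm at most one. Put $\ell_w(z,y)=\ell(\ip wz,y)$. The \textbf{feature law} $\nu_P$ is the law of $(z(P,X),Y)$ under $P$. Its first component lies in a subspace of dimension at most $d$. Writing $\nu f=\int f\,d\nu$, we want to bound
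\[
\Delta=\sup_{\|w\|\le1}\Big|\E_{P\sim\mathscr P}\,\nu_P\ell_w-\frac1n\sum_{i,j}\ell_w\big(z(\widehat P_i,x_{ij}),y_{ij}\big)\Big| .
\]
All suprema over $w$ below are over the unit ball.

\subsection{Smoothed Distributional Variance}
Let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\in[0,2]$ be the squared Hellinger distance. If $(z,y)\sim\nu$, let $\nu^{(s)}$ be the law of $(z+\sqrt s\,G,y)$. Here $G$ is an independent standard Gaussian vector in a finite-dimensional space containing the features of the laws being compared. Enlarging this space does not change Hellinger distances.

\begin{definition}
Let $\nu,\nu'$ be the feature laws of two independent domains. The \textbf{smoothed distributional variance} is
\[
\V_*=\tfrac12\E D^2(\nu,\nu'),\qquad\text{where}\quad D^2(\nu,\nu')=\int_0^1H^2\big(\nu^{(s)},\nu'^{(s)}\big)\,ds .
\]
\end{definition}

In words, we add noise whose variance is uniform on $[0,1]$, represent each domain by the square root of its density, and take the variance in $L^2$. Gaussian convolution is injective, so $\V_*=0$ exactly when the feature law is almost surely constant.

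\subsection{Relations to Other Variances}\label{sec:relations}
For a kernel $k$ on feature--label pairs, let $\V_k=\frac12\E\|\mu^k_\nu-\mu^k_{\nu'}\|^2$ be the variance of the mean embeddings. Write $\V_{\rm lin}$ when $k=\ip z{z'}$. In the pooling case, $\V_{\rm lin}$ is the population version of the quantity $\widehat\V$ minimized by DICA.

\begin{theorem}\label{thm:rel}
The following comparisons hold in every dimension.
\begin{enumerate}
\item[(i)] $\frac18\V_{\rm lin}\le\V_*\le\frac12\E H^2(\nu,\nu')$.
\item[(ii)] Let $\mathbb W=\E\inf_\pi\int(\|z-z'\|^2+\one\{y\ne y'\})\,d\pi$, where $\pi$ ranges over the couplings of $\nu$ and $\nu'$. If $\mathbb W\le1$, then $\V_*\le\mathbb W\log(e/\mathbb W)$.
\item[(iii)] Let $\Y$ be finite and $k_\circ=\one\{y=y'\}/(2-\ip z{z'})$. If $|\Y|\V_{k_\circ}<1$, then
\[
\V_*\le\frac{8}{\log\big(1/(|\Y|\V_{k_\circ})\big)} .
\]
\end{enumerate}
\end{theorem}

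\subsection{A Learning-Theoretic Bound}\label{sec:bound}
Let $d_*=d$ in the pooling case, and $d_*=(N+1)d$ otherwise. For $\delta\in(0,1)$ put $\gamma=\log(e/\delta)$.

\begin{theorem}\label{thm:main}
Let $v\in(0,1]$ satisfy $v\ge\V_*$, and put $\omega=\min\{1,\ v\log^4(ed_*/v)\}$. Then
\[
(\E\Delta)^2\le C\left(\frac\omega N+\frac1n+\frac{L^2}m\right),
\]
and with probability at least $1-\delta$,
\[
\Delta^2\le C\left(\frac{\omega\gamma}N+\frac{\gamma^2}{N^2}+\frac{(1+L^2)\gamma}n+\frac{L^2}m\right).
\]
If the training error uses the true marginals in place of the $\widehat P_i$, both bounds hold with $L$ replaced by zero.
\end{theorem}

Since $\omega\le1$, $\Delta\le1$ and $\|\B\|_{HS}\ge1$, Theorem~\ref{thm:main} implies \eqref{eq:old} for $\delta\le1/2$, with constants depending only on $L$. For identical domains and pooling predictors, its first bound gives the i.i.d.\ rate $1/n$.

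For an intermediate case, take pooling predictors and feature laws that are translates of one another by vectors of length at most $\rho\le1$. Such laws can be mutually singular. Theorems~\ref{thm:rel}(ii) and~\ref{thm:main} give
\[
(\E\Delta)^2\lesssim\frac{\rho^2\log^5(ed/\rho)}N+\frac1n .
\]
When $\rho=N^{-1/2}$ and $m\ge N$, this is $N^{-2}$ up to logarithms, while \eqref{eq:old} and $\min\{1/N,\rho^2\}$ are at least of order $N^{-1}$.

The variance can also be read off the sample. Put $\widehat\V_*=\frac1{2N^2}\sum_{i,j}D^2(\nu_{\widehat P_i},\nu_{\widehat P_j})$.

\begin{corollary}\label{cor:emp}
If $N\ge2$, then with probability at least $1-\delta$,
\[
\Delta^2\le C\left(\Big(\widehat\V_*+\frac\gamma N\Big)\frac{\gamma\log^4(Nd)}N+\frac{L^2}m\right).
\]
\end{corollary}

Both results rest on the following inequality, in which the $\eps_i$ are independent uniform signs.

\begin{theorem}\label{thm:rad}
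Let $d_*\ge1$ be any integer, and let $\nu_0,\dots,\nu_N$ be distributions on $\{z\in\R^{d_*}:\|z\|\le1\}\times\Y$. For every $v\in(0,1]$,
\[
\E\sup_w\Big|\sum_{i=1}^N\eps_i(\nu_i-\nu_0)\ell_w\Big|\le C\log^2\Big(\frac{ed_*}v\Big)\Big(Nv+\sum_{i=1}^ND^2(\nu_i,\nu_0)\Big)^{1/2}.
\]
\end{theorem}

The contraction principle ignores the cancellation in $\nu_i-\nu_0$. Covering the ball of weights retains it but costs a factor $\sqrt{d_*}$, which destroys the rate when $d_*$ is of order $N$.

We instead reveal the feature through decreasing noise, and stop when $\nu_i$ can be told from $\nu_0$. What is seen before the stopping time is controlled by Hellinger distances. What remains is a quadratic form. Its matrix depends on the domain, its argument depends on $w$, and the stopping rule bounds its operator norm.

\section{Lower Bounds}\label{sec:lower}

The following examples use pooling predictors, the linear kernel on the unit ball of $\R^d$, and $\B=I$. They have a single label, so the conditional law of $Y$ given $X$ is the same in all domains.

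\begin{theorem}\label{thm:lower}
In each case below there are a distribution $\mathscr P$ and a $1$-Lipschitz loss with values in $[0,1]$ for which the stated properties hold for every $m$.
\begin{enumerate}
\item[(i)] Given $v\in(0,1]$: $d=1$, $\V_*\le v$, and $(\E\Delta)^2\ge cv/N$ for all $N$.
\item[(ii)] Given an integer $r\ge1$: $d\le2\cdot100^r$, $\V_{\rm lin}=0$, $\V_*\le3/\sqrt r$, and $(\E\Delta)^2\ge c/N$ for all $N\ge100^r$.
\item[(iii)] Given an integer $r\ge2$ and any kernel $k$ bounded by one on the unit ball of $\R^{2r}$: $d=2r$, $\V_k\le2^{-r}$, and $(\E\Delta)^2\ge c/(rN)$ for all $N\ge r$.
\end{enumerate}
\end{theorem}

By (i), the dependence on $\V_*$ in Theorem~\ref{thm:main} is optimal up to logarithms. By (ii), the term $c_4/N$ in \eqref{eq:old} cannot be deleted while keeping DICA's variance. Part (ii) also shows that a bound proportional to $\V_*/N$ must carry a factor of at least $c\sqrt{\log d}$.

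Part (iii) shows that a richer kernel does not rescue mean embeddings. Conversely, for a single label, $d=2r$ and $\V_{k_\circ}\le2^{-r}$, Theorems~\ref{thm:rel}(iii) and~\ref{thm:main} give
\[
(\E\Delta)^2\lesssim\frac{\log^4r}{rN}+\frac1n .
\]
In this regime $k_\circ$ is therefore optimal among all bounded kernels, up to the factor $\log^4r$.

\section{Conclusion and Discussion}

Invariance multiplies the effective number of training domains by about $1/\V_*$. This gives quantitative support to the principle behind DICA, provided that domains are compared through their smoothed feature--label laws.

The exact logarithmic factor remains open: the power of $\log d$ lies between $1/2$ and $4$. The term $L^2/m$, which comes from estimating the marginals, improves on \eqref{eq:old} only in its logarithm and its dependence on $\B$.

Our results require $\B$ to be fixed, or learned from separate domains. Corollary~\ref{cor:emp} is false without some such restriction. Let domain $i$ be a point mass at a random basis vector $e_{k_i}$ of a space of very high dimension, and let $\B x=N^{-1/2}\sum_i\ip x{e_{k_i}}$. With probability close to one, all training domains receive the same feature, so $\widehat\V_*=0$. Yet $\Delta$ is close to $N^{-1/2}$ for the loss $\min\{|u|,1\}$.

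\appendix

\section{Proof of Theorem~\ref{thm:rel}}

(i) The upper bound is the data processing inequality. For the lower bound, let $\|w\|=1$ and $s\le1$. The function $f(z,y)=\ip wz$ has second moment at most $2$ under each smoothed law. By Cauchy--Schwarz,
\[
|(\nu-\nu')f|^2=|(\nu^{(s)}-\nu'^{(s)})f|^2\le H^2(\nu^{(s)},\nu'^{(s)})\cdot2(\nu^{(s)}+\nu'^{(s)})f^2\le8H^2(\nu^{(s)},\nu'^{(s)}).
\]
Maximize over $w$, integrate over $s$, and take expectations.

(ii) The squared Hellinger distance between $\mathcal N(z,sI)$ and $\mathcal N(z',sI)$ is at most $\|z-z'\|^2/(4s)$. Joint convexity of $H^2$ therefore gives $\frac12\E H^2(\nu^{(s)},\nu'^{(s)})\le\min\{1,\mathbb W/s\}$ for $s\le1$. The integral of the right side is $\mathbb W\log(e/\mathbb W)$.

(iii) Put $a_j=\sum_{y_0\in\Y}\|\int\one\{y=y_0\}z^{\otimes j}\,d(\nu-\nu')\|^2$. Expanding the kernel gives $\E\sum_{j\ge0}2^{-j}a_j=4\V_{k_\circ}$. Let $p,p'$ be the densities of the smoothed laws with respect to $\mathcal N(0,sI)$ times counting measure. The likelihood ratios of $\mathcal N(z,sI)$ and $\mathcal N(z',sI)$ have inner product $e^{\ip z{z'}/s}$ in $L^2(\mathcal N(0,sI))$. Hence
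\[
\|p-p'\|_2^2=\sum_j\frac{a_j}{s^jj!}\le e^{2/s}\sum_j2^{-j}a_j .
\]
Since $H^2\le\|p-p'\|_1\le\sqrt{|\Y|}\,\|p-p'\|_2$, we get $\frac12\E H^2(\nu^{(s)},\nu'^{(s)})\le e^{1/s}\sqrt{|\Y|\V_{k_\circ}}$. Define $\lambda$ by $|\Y|\V_{k_\circ}=e^{-4\lambda}$. For $s\ge1/\lambda$ this bound is at most $e^{-\lambda}\le1/\lambda$. For smaller $s$ use $\frac12H^2\le1$. Thus $\V_*\le2/\lambda$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:emp}}

\begin{lemma}\label{lem:contr}
If $\pi_i$ are positive measures of mass $a_i$ on $\{\|z\|\le1\}\times\Y$, then $\E\sup_w|\sum_i\eps_i\pi_i\ell_w|\le3(\sum_ia_i^2)^{1/2}$.
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to treat $\pi_i=a_i\delta_{(z_i,y_i)}$ with $a_i>0$. The terms $a_i\ell(0,y_i)$ contribute at most $(\sum a_i^2)^{1/2}$. The maps $u\mapsto a_i(\ell(u/a_i,y_i)-\ell(0,y_i))$ are contractions that vanish at zero. By the contraction principle \cite[Theorem 4.12]{LT91}, the rest contributes at most $2\E\|\sum\eps_ia_iz_i\|\le2(\sum a_i^2)^{1/2}$.
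\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu_i=\nu_{P_i}$ and $z_{ij}=z(P_i,x_{ij})$. Then $\Delta\le\Delta_1+\Delta_2+\Delta_3$, where
\begin{gather*}
\Delta_1=\sup_w\Big|\E\nu\ell_w-\frac1N\sum_i\nu_i\ell_w\Big|,\qquad
\Delta_2=\sup_w\Big|\frac1n\sum_{i,j}\big(\nu_i\ell_w-\ell_w(z_{ij},y_{ij})\big)\Big|,\\
\Delta_3=\frac LN\sum_i\|\mu_{\widehat P_i}-\mu_{P_i}\| .
\end{gather*}
With true marginals in the training error, $\Delta_3$ is absent.

\textbf{Control of $\Delta_1$.}
By Fubini's theorem there is a fixed feature law $\nu_0$ with $\E D^2(\nu,\nu_0)\le2v$. Given the domains, the features of $\nu_0,\dots,\nu_N$ lie in a space of dimension at most $d_*$, onto which $w$ may be projected. Symmetrization, Theorem~\ref{thm:rad} and Jensen's inequality give $\E\Delta_1\lesssim\log^2(ed_*/v)\sqrt{v/N}$. Symmetrization and Lemma~\ref{lem:contr} give $\E\Delta_1\le6/\sqrt N$. So $\E\Delta_1\lesssim\sqrt{\omega/N}$.

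Theorem~\ref{thm:rad} with a single summand gives
\[
\sup_w|(\nu-\nu_0)\ell_w|^2\lesssim\log^4(ed_*/v)\big(v+D^2(\nu,\nu_0)\big).
\]
Since also $\nu\ell_w\in[0,1]$, we have $\sup_w\mathrm{Var}(\nu\ell_w)\lesssim\omega$.

Bousquet's inequality \cite{B02} applies to $[0,1]$-valued functions of $N$ i.i.d.\ variables with variances at most $s^2$. It bounds the uniform deviation by twice its mean plus $C(s\sqrt{\gamma/N}+\gamma/N)$, with probability at least $1-\delta/3$. Thus, with that probability,
\begin{equation}\label{eq:delta1}
\Delta_1\lesssim\sqrt{\omega\gamma/N}+\gamma/N .
\end{equation}

\textbf{Control of $\Delta_2$ and $\Delta_3$.}
Given the domains, the $n$ points are independent. Symmetrization and Lemma~\ref{lem:contr} bound the conditional mean of $\Delta_2$ by $6/\sqrt n$. The conditional mean of $\Delta_3$ is at most $L/\sqrt m$. Changing one point changes $\Delta_2$ by at most $1/n$ and $\Delta_3$ by at most $2L/n$. By McDiarmid's inequality, with probability at least $1-2\delta/3$,
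\[
\Delta_2+\Delta_3\lesssim(1+L)\sqrt{\gamma/n}+L/\sqrt m .
\]
Adding the bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emp}]
The laws $\nu_{\widehat P_i}$ are i.i.d., and each has its features in a space of dimension at most $d$. Let $V$ be their smoothed variance. The proof of \eqref{eq:delta1} applies to them with $v=\max\{V,1/N\}$, for which $\log(ed_*/v)\lesssim\log(Nd)$. The training error equals $\frac1N\sum_i\nu_{\widehat P_i}\ell_w$, and its mean is within $L/\sqrt m$ of $\E\nu_P\ell_w$.

It remains to estimate $V$. The quantity $\frac N{N-1}\widehat\V_*$ is a U-statistic with mean $V$ and kernel in $[0,1]$. Hoeffding's reduction to $\lfloor N/2\rfloor$ independent terms \cite[Section 5]{H63} and the Chernoff bound show that it is below $V/2$ with probability at most $\exp(-\lfloor N/2\rfloor V/8)$. Hence $v\lesssim\widehat\V_*+\gamma/N$ with probability at least $1-\delta/2$.
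\end{proof}

\section{Proof of Theorem~\ref{thm:rad}}

Put $\eta=v/(ed_*)$ and $\Lambda=\log(1/\eta)\ge1$. All $O(\cdot)$ terms are deterministic and uniform in $i$ and $w$.

\subsection{Observing a feature through noise}
For $0\le i\le N$, let $\PP_i$ be the law of $(z,y,X)$, where $(z,y)\sim\nu_i$,
\[
X_t=tz+W_t,
\]
and $W$ is an independent standard Brownian motion in $\R^{d_*}$. Write $\E_i$ for its expectation. Let $\mathcal F_t$ be generated by $y$ and $(X_s)_{s\le t}$.

Take a reference law under which $X$ is a standard Brownian motion and $y$ is independent of $X$, with a law $\varrho$ that dominates all the label marginals $\nu_i^Y$. On $\mathcal F_t$, the density of $\PP_i$ is the continuous martingale
\[
p_{i,t}=\frac{d\nu_i^Y}{d\varrho}(y)\int e^{\ip{z'}{X_t}-t\|z'\|^2/2}\,\nu_i(dz'\mid y).
\]
It depends only on $(X_t,y)$, and $(X_t/t,y)$ has law $\nu_i^{(1/t)}$ under $\PP_i$. So the Hellinger distance $H_i(t)$ between $\PP_i$ and $\PP_0$ on $\mathcal F_t$ equals $H(\nu_i^{(1/t)},\nu_0^{(1/t)})$. It is nondecreasing in $t$. With $S_j=\sum_{i=1}^NH_i^2(4^j)$, it follows that
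\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}4^{-j}S_j\le\frac43\sum_iD^2(\nu_i,\nu_0).
\end{equation}

Let $\tau_i=\inf\{t\ge0:p_{i,t}\ge4p_{0,t}\}$. Optional stopping gives $\PP_i(\tau_i\le t)\ge4\PP_0(\tau_i\le t)$. By data processing, the square roots of these two probabilities differ by at most $H_i(t)$. Therefore
\begin{equation}\label{eq:stop}
\PP_0(\tau_i\le t)\le\PP_i(\tau_i\le t)\le4H_i^2(t).
\end{equation}
Also, $(p-p')^2/p'\le9(\sqrt p-\sqrt{p'})^2$ whenever $p<4p'$, so
\begin{equation}\label{eq:chi}
\E_0\big[(p_{i,t}/p_{0,t}-1)^2\,\one\{\tau_i>t\}\big]\le9H_i^2(t).
\end{equation}

\subsection{The loss below the noise level}
In this subsection, fix $\lambda\ge1$ with $\sigma:=\lambda^{-1/2}\ge\eta$. Fix events $E_1,\dots,E_N$ such that
\begin{equation}\label{eq:adm}
p_{i,t}\le4p_{0,t}\quad\text{on }E_i\text{ for all }t\in[\lambda,2\lambda].
\end{equation}
Set
\[
S=\sum_i\PP_i(E_i)+N\eta^2,\qquad A=(X_\lambda,y),\qquad u=\ip wz,\qquad b=\ip w{X_\lambda}/\lambda .
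\]
Under every $\PP_i$, the variable $u-b$ is centered Gaussian with variance at most $\sigma^2$. Let $\mathcal G=\eta\mathbb Z\cap[0,1]$, and let $h(w,A)\in\mathcal G$ be $\ell(b,y)$ rounded down.

Fix a smooth function $\psi$ supported on $[1,2]$ and positive on $(1,2)$, with $\int\psi^2=1$. Define
\[
\kappa(\xi)=\frac1{2\pi}\Big|\int\psi(t)e^{\mathrm it\xi}\,dt\Big|^2 .
\]
This is an even probability density. Its Fourier transform is the autocorrelation of $\psi$, which is smooth and positive on $(-1,1)$. For convolution kernels we write $\kappa_T(\xi)=T\kappa(T\xi)$. Convolutions act on the first argument.

\begin{lemma}\label{lem:freq}
Let $1/\sigma\le T\le2/\eta$, and let $g_h:\R\times\Y\to[-1,1]$ be measurable for each $h\in\mathcal G$. There are numbers $\Gamma_i(w)$ such that
\begin{gather*}
\E_i\big[\one_{E_i}(g_{h(w,A)}*\kappa_T)(u,y)\big]=\Gamma_i(w)+O(\eta),\\
\E\sup_w\Big|\sum_i\eps_i\Gamma_i(w)\Big|\lesssim\sqrt{S\Lambda(\sigma^2T^2+\Lambda)} .
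\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1: domination.}
For $t\in[1,2]$ put
\[
U_t=tz+W_{2\lambda}/\lambda=(X_{\lambda t}+W_{2\lambda}-W_{\lambda t})/\lambda .
\]
Under both $\PP_i$ and $\PP_0$, the increment $W_{2\lambda}-W_{\lambda t}$ is independent of $\mathcal F_{\lambda t}$ and has the same law. By \eqref{eq:adm}, for every measurable $\Phi\ge0$,
\begin{equation}\label{eq:dom}
\E_i[\one_{E_i}\Phi(A,U_t)]\le\E_i\big[\one\{p_{i,\lambda t}\le4p_{0,\lambda t}\}\Phi(A,U_t)\big]\le4\,\E_0\Phi(A,U_t).
\end{equation}

\textbf{Step 2: a quadratic form.}
For $F:[1,2]\times\R^{d_*}\to\mathbb C$, define the random function
\[
\J F(\xi)=\frac1{\sqrt{2\pi}}\int\psi(t)F(t,U_t)e^{-\mathrm it\xi}\,dt .
\]
By Plancherel's theorem, $\|\J F\|_2^2=\int\psi^2(t)|F(t,U_t)|^2dt$. Take $F_w(t,U)=e^{\mathrm iT\ip wU}$. Then $F_w(t,U_t)$ is $e^{\mathrm itTu}$ times a factor of modulus one that does not depend on $t$. Hence $|\J F_w(\xi)|^2=\kappa(Tu-\xi)$, and
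\begin{equation}\label{eq:quad}
(g_h*\kappa_T)(u,y)=\int g_h(\xi/T,y)\,|\J F_w(\xi)|^2\,d\xi .
\end{equation}

\textbf{Step 3: polynomial approximation.}
Let $e_q(x)=\sum_{j<q}(\mathrm ix)^j/j!$. Suppose a real random variable $Z$ satisfies $\|Z\|_{L^p}\le\beta\sqrt p$ for all $p\ge1$. Then for $q\ge8e^4\beta^2$,
\[
\|e^{\mathrm iZ}-e_q(Z)\|_{L^8}\le(\beta\sqrt{8q})^q/q!\le e^{-q}.
\]
Under every $\PP_i$, the variable $T(\ip w{U_t}-tb)=T\ip w{W_{2\lambda}-tW_\lambda}/\lambda$ satisfies the hypothesis with $\beta=\sqrt2\,\sigma T$. The variable $Ttb$ satisfies it with $\beta=4T$. Take $q=\lceil C(\sigma^2T^2+\Lambda)\rceil$ and $q'=\lceil C(T^2+\Lambda)\rceil$ with $C$ large, and put
\[
F_{w,A}(t,U)=e_q\big(T(\ip wU-tb)\big)\,e_{q'}(Ttb).
\]
Each factor has $L^8$ error at most $\eta/3$. By H\"older's inequality,
\begin{equation}\label{eq:approx}
\|F_{w,A}(t,U_t)-F_w(t,U_t)\|_{L^4(\PP_i)}\le\eta\qquad(0\le i\le N,\ 1\le t\le2).
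\end{equation}

For each value of $A$, the function $F_{w,A}$ lies in the space $\mathcal V$ of complex polynomials of degree less than $q$ in $U$ and less than $q+q'$ in $t$. We have $\dim\mathcal V\le(q+q')(d_*+1)^q$. Since $\log(d_*+1)\le\Lambda$ and $T\le2/\eta$,
\[
\Theta:=\log(2e|\mathcal G|\dim\mathcal V)\lesssim\Lambda(\sigma^2T^2+\Lambda).
\]
Define
\[
\Gamma_i(w)=\E_i\Big[\one_{E_i}\int g_{h(w,A)}(\xi/T,y)\,|\J F_{w,A}(\xi)|^2\,d\xi\Big].
\]
The first claim follows from \eqref{eq:quad}, \eqref{eq:approx} and $\|\J F_w\|_2=1$, with error at most $3\eta$. The last two facts also give
\begin{equation}\label{eq:size}
\sum_i\E_i\big[\one_{E_i}\|\J F_{w,A}\|_2^2\big]\le2S,\qquad\E_0\|\J F_{w,A}\|_2^4\le16 .
\end{equation}

\textbf{Step 4: matrix concentration.}
The ratio $p_{i,\lambda}/p_{0,\lambda}$ is a function $\rho_i(A)$. For a value $a$ of $A$, define Hermitian forms on $\mathcal V$ by
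\begin{align*}
\|F\|_a^2&=\E_0\big[\|\J F\|_2^2\mid A=a\big],\\
R_i^a(F)&=\rho_i(a)\,\E_i\big[\one_{E_i}\|\J F\|_2^2\mid A=a\big],\\
M_{i,h}^a(F)&=\rho_i(a)\,\E_i\Big[\one_{E_i}\int g_h(\xi/T,y)|\J F(\xi)|^2d\xi\Bigm|A=a\Big].
\end{align*}
The last two are zero when $\rho_i(a)=0$. The first is positive definite, because $U_t$ has a positive density given $A$. Apply \eqref{eq:dom} to $|F(t,U_t)|^2$ times indicator functions of $A$, for $F$ in a countable dense subset of $\mathcal V$, and integrate against $\psi^2$. This shows that $R_i^a\le4\|\cdot\|_a^2$ for $\PP_0$-almost every $a$.

Represent the forms by matrices in a basis that is orthonormal for $\|\cdot\|_a$. Dropping indices, we have $-R\preceq M\preceq R\preceq4I$. Hence $M=R^{1/2}M'R^{1/2}$ for a Hermitian $M'$ of norm at most one, and so $M^2\preceq4R$.

For Hermitian matrices $M_i$ of size $\dim\mathcal V$ and any real $\alpha$, Corollary 3.3 and Lemma 4.3 of \cite{T12} give
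\[
\E\,\mathrm{tr}\exp\Big(\alpha\sum_i\eps_iM_i-\frac{\alpha^2}2\sum_iM_i^2\Big)\le\dim\mathcal V .
\]
Fix $\alpha>0$, and let $Z(a)$ be the positive part of
\[
\max_{h\in\mathcal G,\,\pm}\ \lambda_{\max}\Big(\pm\alpha\sum_i\eps_iM_{i,h}^a-2\alpha^2\sum_iR_i^a\Big).
\]
By Markov's inequality and a union bound, $Z(a)>x$ has probability at most $e^{\Theta-x}$ over the signs. So $\E_\eps Z(a)^2\lesssim\Theta^2$. For all $F\in\mathcal V$ and $h\in\mathcal G$ simultaneously,
\[
\Big|\sum_i\eps_iM_{i,h}^a(F)\Big|\le2\alpha\sum_iR_i^a(F)+\frac{Z(a)}\alpha\|F\|_a^2 .
\]
Take $F=F_{w,a}$ and $h=h(w,a)$, and integrate over the law of $A$ under $\PP_0$. By \eqref{eq:adm}, $p_{0,\lambda}>0$ holds $\PP_i$-almost surely on $E_i$, so the integral of $M^a_{i,h(w,a)}(F_{w,a})$ is $\Gamma_i(w)$. By \eqref{eq:size} and Cauchy--Schwarz,
\[
\Big|\sum_i\eps_i\Gamma_i(w)\Big|\le4\alpha S+\frac4\alpha\big(\E_0Z(A)^2\big)^{1/2}.
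\]
The right side does not depend on $w$. Average over the signs and choose $\alpha=\sqrt{\Theta/S}$.
\end{proof}

\begin{lemma}\label{lem:fine}
There are numbers $\Gamma_i(w)$ such that
\[
\E_i\big[\one_{E_i}(\ell(u,y)-\ell(b,y))\big]=\Gamma_i(w)+O(\sqrt\Lambda\,\eta),\qquad
\E\sup_w\Big|\sum_i\eps_i\Gamma_i(w)\Big|\lesssim\Lambda^{3/2}\sigma\sqrt S .
\]
\end{lemma}

\begin{proof}
For $h\in\mathcal G$, let $f_h$ be $\ell-h$ clipped to $[-3\sqrt\Lambda\sigma,3\sqrt\Lambda\sigma]$. It is $1$-Lipschitz in its first argument. With probability at least $1-2e^{-2\Lambda}$ we have $|u-b|\le2\sqrt\Lambda\sigma$. In that case no clipping occurs at $(u,y)$ for $h=h(w,A)$, since $\eta\le\sigma$. So replacing $\ell(u,y)-\ell(b,y)$ by $f_{h(w,A)}(u,y)$ changes the expectation by $O(\eta)$.

Fix a real even Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform is supported in $[-\frac12,\frac12]$. Dividing Fourier transforms gives real Schwartz functions $\zeta,\zeta'$ with
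\[
\chi=\zeta'*\kappa,\qquad\chi-\chi_{1/2}=\zeta*\kappa,\qquad\int\zeta=0 .
\]
Put $T_k=2^k/\sigma$, and let $k_1\ge0$ be least with $T_{k_1}\ge1/\eta$. Then $T_{k_1}\le2/\eta$ and $k_1\lesssim\Lambda$. Since $f_h=f_h*\chi_{T_{k_1}}+O(\eta)$, telescoping gives
\[
f_h=(f_h*\zeta'_{T_0})*\kappa_{T_0}+\sum_{k=1}^{k_1}(f_h*\zeta_{T_k})*\kappa_{T_k}+O(\eta).
\]
Clipping gives $\|f_h*\zeta'_{T_0}\|_\infty\lesssim\sqrt\Lambda\sigma$. The Lipschitz property and $\int\zeta=0$ give $\|f_h*\zeta_{T_k}\|_\infty\lesssim2^{-k}\sigma$. Apply Lemma~\ref{lem:freq} to each term after rescaling. The errors add up to $O(\sqrt\Lambda\eta)$. The expected suprema add up to at most a constant times
\[
\sigma\sqrt{S\Lambda}\,\Big(\Lambda+\sum_{k=1}^{k_1}2^{-k}\sqrt{4^k+\Lambda}\Big)\lesssim\Lambda^{3/2}\sigma\sqrt S .\qedhere
\]
\end{proof}

\subsection{Summing over noise levels}
Let $J$ be least with $2^{-J}\le\eta$, so $J\lesssim\Lambda$. Write
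\[
\ell^j=\ell_w(4^{-j}X_{4^j},y),\qquad\ell^\infty=\ell_w(z,y),\qquad I_{ij}=\one\{\tau_i>4^{j+1}\},
\]
and set $\ell^{-1}=0$. Under every $\PP_i$ we have $\|\ell^\infty-\ell^j\|_{L^2}\le2^{-j}$ for $j\ge0$. Summation by parts gives
\[
\ell^\infty=\underbrace{(1-I_{i0})\ell^\infty}_{(\mathrm A)}
+\underbrace{\sum_{j=0}^JI_{ij}(\ell^j-\ell^{j-1})}_{(\mathrm B)}
+\underbrace{\sum_{j=0}^{J-1}(I_{ij}-I_{i,j+1})(\ell^\infty-\ell^j)}_{(\mathrm C)}
+I_{iJ}(\ell^\infty-\ell^J).
\]
Applying $\E_i-\E_0$ decomposes $(\nu_i-\nu_0)\ell_w$. The last term is $O(\eta)$. For each other term, we bound the expected supremum over $w$ of the absolute value of its signed sum over $i$.

\textbf{Control of (A).}
Under $\PP_i$ or $\PP_0$, this is the integral of $\ell_w$ against a measure of mass at most $\min\{1,4H_i^2(4)\}$, by \eqref{eq:stop}. Lemma~\ref{lem:contr} bounds the contribution by $C\sqrt{S_1}$.

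\textbf{Control of (B).}
The $j$th summand is $\mathcal F_t$-measurable for $t=4^{j+1}$. Its signed sum therefore equals
\[
\E_0\Big[(\ell^j-\ell^{j-1})\sum_i\eps_iI_{ij}(p_{i,t}/p_{0,t}-1)\Big].
\]
The first factor has $L^2$ norm at most $3\cdot2^{-j}$, and the second does not depend on $w$. By Cauchy--Schwarz and \eqref{eq:chi}, the contribution is at most $9\cdot2^{-j}\sqrt{S_{j+1}}$.

\textbf{Control of (C).}
For the $j$th summand take $\lambda=4^j$, so that $\sigma=2^{-j}>\eta$, and take $E_i=\{4^{j+1}<\tau_i\le4^{j+2}\}$. Condition \eqref{eq:adm} holds, so Lemma~\ref{lem:fine} handles the expectations under $\PP_i$. For those under $\PP_0$, apply the lemma to the same events with every $\nu_i$ replaced by $\nu_0$, in which case \eqref{eq:adm} is trivial. In both cases $S\le4S_{j+2}+N\eta^2$ by \eqref{eq:stop}. After an error $O(\sqrt\Lambda\eta)$ is removed from each term, the contribution is at most $C\Lambda^{3/2}2^{-j}(\sqrt{S_{j+2}}+\eta\sqrt N)$.

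\textbf{End of proof.}
We have written $(\nu_i-\nu_0)\ell_w=\Gamma_i(w)+O(\Lambda^{3/2}\eta)$, where
\begin{align*}
\E\sup_w\Big|\sum_i\eps_i\Gamma_i(w)\Big|&\lesssim\Lambda^{3/2}\Big(\eta\sqrt N+\sum_{j=1}^{J+1}2^{-j}\sqrt{S_j}\Big)\\
&\lesssim\Lambda^2\Big(Nv+\sum_iD^2(\nu_i,\nu_0)\Big)^{1/2}
\end{align*}
by Cauchy--Schwarz and \eqref{eq:dyadic}.

Take an $\eta$-net of the unit ball with at most $(3/\eta)^{d_*}$ points. By the sub-Gaussian maximal inequality, the expected maximum over this net of the absolute signed sum of the error terms is at most $C\Lambda^{3/2}\eta\sqrt{Nd_*\Lambda}$.

It remains to pass from the net to the ball. The process $\Xi_w=\sum_i\eps_i(\nu_i-\nu_0)\ell_w$ has sub-Gaussian increments for the metric $2\sqrt N\|w-w'\|$. Dudley's inequality \cite[Corollary 2.2.8]{VW96} gives
\[
\E\sup_{\|w-w'\|\le\eta}|\Xi_w-\Xi_{w'}|\lesssim\sqrt N\int_0^\eta\sqrt{d_*\log(3/x)}\,dx\lesssim\eta\sqrt{Nd_*\Lambda}.
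\]
Since $\eta\sqrt{d_*}\le\sqrt v$, both of these contributions are at most $C\Lambda^2\sqrt{Nv}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In the pooling case, conditioning on the domains and applying Jensen's inequality gives $\E\Delta\ge\E\Delta_1$. So we may assume that the domains are observed exactly.

We use one elementary fact. If $\widehat\pi$ is the empirical distribution of $N$ draws from the uniform distribution $\pi$ on $M$ points, and $N\ge M\ge2$, then
\begin{equation}\label{eq:multi}
\E\max_{a\in\{0,1\}^M}\ip a{\widehat\pi-\pi}=\tfrac12\E\|\widehat\pi-\pi\|_1\ge c\sqrt{M/N}.
\end{equation}
Indeed, each count has variance $s^2\ge N/(2M)\ge1/2$ and fourth central moment at most $3s^4+s^2\le5s^4$. By H\"older's inequality, its mean absolute deviation is at least $s/\sqrt5$.

(i) Use two equally likely domains on $\{-1,1\}$ with means $\pm\sqrt v$. Let $\ell(u)=(1+u)/2$, clipped to $[0,1]$. The squared Hellinger distance between the two domains is $2(1-\sqrt{1-v})\le2v$, so $\V_*\le v$. At $w=1$ their risks are $(1\pm\sqrt v)/2$. Hence $\E\Delta_1\ge c\sqrt{v/N}$.

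(ii) Take orthonormal vectors $e_{j,k}$ for $1\le j\le r$ and $1\le k\le100^j$. A domain is indexed by independent uniform choices $k_1,\dots,k_r$. Within the domain,
\[
z=r^{-1/2}\sum_js_je_{j,k_j}
\]
with independent uniform signs $s_j$. Every domain has mean zero, so $\V_{\rm lin}=0$.

Let $z,z'$ be independent draws from one domain. For $s\ge r^{-1/2}$,
\[
H^2\big(\nu^{(s)},\mathcal N(0,sI)\big)\le\chi^2\big(\nu^{(s)}\,\|\,\mathcal N(0,sI)\big)=\E e^{\ip z{z'}/s}-1=\cosh^r\!\Big(\frac1{sr}\Big)-1\le\frac1{s^2r}.
\]
By the triangle inequality, $\V_*\le r^{-1/2}+\int_{r^{-1/2}}^12/(s^2r)\,ds\le3/\sqrt r$.

For $t\in\{-1,0,1\}^r$, define
\[
\ell\Big(\frac1r\sum_jt_j10^{-j}\Big)=\frac1{2r}\sum_j|t_j|10^{-j}.
\]
If two sequences first differ at position $j$, the arguments differ by at least $\frac7{9r}10^{-j}$ and the values by at most $\frac5{9r}10^{-j}$. So $\ell$ extends to a $1$-Lipschitz map $\R\to[0,1]$.

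For any $a_{j,k}\in\{0,1\}$, the vector $w=r^{-1/2}\sum_{j,k}10^{-j}a_{j,k}e_{j,k}$ has norm at most one. Its risk in the domain $(k_1,\dots,k_r)$ is $\frac1{2r}\sum_j10^{-j}a_{j,k_j}$. Maximizing separately for each $j$ and using \eqref{eq:multi} gives
\[
\E\Delta_1\ge\frac c{2r}\sum_{j=1}^r10^{-j}\sqrt{100^j/N}=\frac c{2\sqrt N}.
\]

(iii) Identify $x\in\mathbb F_2^{2r}=\{0,1\}^{2r}$ with the point $x/\sqrt{2r}$ of the unit ball. Let $\Phi$ be a uniformly random invertible affine map of $\mathbb F_2^{2r}$. For $1\le j\le r$, let domain $j$ be uniform on $\Phi(\{e_j\}\times\mathbb F_2^r)$, and give the $r$ domains equal probability.

The map $\Phi$ sends any two distinct points to a uniform pair of distinct points. So the mean embedding of each domain has the same mean and variance as an average of $2^r$ draws without replacement from the cube. Its expected squared distance from the embedding of the uniform distribution is therefore at most $2^{-r}$. Fix a $\Phi$ for which the average of these squared distances over $j$ is at most $2^{-r}$. Then $\V_k\le2^{-r}$.

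Let $\ell(u)=\mathrm{dist}(u,\mathbb Z/r)$. Given $a\in\mathbb F_2^r$, write the affine function $x\mapsto(a,0)\cdot\Phi^{-1}(x)$ as $\theta\cdot x+\theta_0$. It equals $a_j$ on domain $j$. The vector $w=\theta/\sqrt{2r}$ has norm at most one, and its loss at $x$ is $(\theta\cdot x\bmod2)/(2r)$. Its risk in domain $j$ is therefore $a_j/(2r)$ for all $j$, or $(1-a_j)/(2r)$ for all $j$. In either case its gap is $|\ip a{\widehat\pi-\pi}|/(2r)$. By \eqref{eq:multi}, $\E\Delta_1\ge c/(2\sqrt{rN})$. \qed

\end{document}
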